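# Shrinking-Window Smoothing for Inexact Gradient Descent on Non-Convex Objectives: The Sharp Summability Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient methods that run over networks are perturbed by errors, which often arrive in bursts. For convex objectives, the iterates still converge if the errors are summable. For non-convex analytic objectives, bounded iterates converge if there are no errors. This paper settles whether the two guarantees can be combined. They cannot: we give a polynomial in four variables with a bounded, non-convergent trajectory whose errors $\mathbf e^{(k)}$ are summable. We then find the exact weight that restores convergence. The condition $\sum_k k^{d}\|\mathbf e^{(k)}\|<\infty$ guarantees convergence for all analytic objectives if and only if $d\ge 1/3$. For semialgebraic objectives with locally Lipschitz gradient, the threshold is $1/2$. The same thresholds hold for gradient flows. The convergence proof applies a Huber-type smoothing with a shrinking window to the Lyapunov function.

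## I. Introduction

In federated and distributed learning, the server rarely applies an exact gradient. Messages are quantized, clients drop out, and local computations stop early. The resulting errors can be irregular, with long quiet periods between short bursts, so they are naturally measured by their sum. For convex problems that have a solution, a finite sum is enough for the iterates to converge [2], [3].

Non-convex problems rely on a different principle. Łojasiewicz's inequality implies that bounded gradient trajectories of an analytic function have finite length [4], and the argument extends to descent algorithms [5], [6]. It requires the objective to decrease, which errors can prevent. This raises a basic question: *does Łojasiewicz's convergence theorem survive summable errors, and if not, how much more is needed?*

Existing results make stronger assumptions. For flows, Huang and Takáč [7] and Chill and Jendoubi [8] require $\int_t^\infty\|\mathbf e\|^2=O(t^{-1-\delta})$ for some $\delta>0$. Discrete frameworks impose similar conditions on the tails of the squared errors [9], [10]. Frankel et al. [11] allow summable errors in the optimality condition but retain exact descent. Other work exploits cancellation in the noise [12], or treats the structured perturbation caused by a vanishing smoothing parameter [13]. For constant steps, the condition $\sum_k k^d\|\mathbf e^{(k)}\|<\infty$ implies the discrete form of the condition in [7] only when $d>1/2$. To our knowledge, the range $0\le d\le 1/2$ was undecided, even for polynomials.

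Our starting point is the federated smoothing method of Mirzaeifard, Ghaderyan, and Werner [1]. They replace the kink of the quantile loss by an upper bound that differs from it only in a window of width $\mu$. They then shrink the window, trading the approximation error against the factor $1/\mu$. We use this idea in the analysis and leave the algorithm unchanged. First, we smooth the cusp of Łojasiewicz's Lyapunov function. Second, we apply the same smoothing function to the quadratic Taylor model of the objective. This shows that a burst of size $\Lambda$ adds only $O(\Lambda^3)$ of lasting energy, whereas the usual estimate is $O(\Lambda^2)$. The contributions are the following:

- We prove finite length and convergence for analytic objectives when $d=1/3$, and for semialgebraic objectives with locally Lipschitz gradient when $d=1/2$.
- We allow variable steps and a second error component. For finite-dimensional gradient flows, the resulting criterion strictly contains that of [7].
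- We show that neither exponent can be lowered. In particular, summable errors do not suffice for polynomials.

Section II describes the model, and Section III builds the smoothed Lyapunov functions. Section IV proves convergence, Section V proves sharpness, and Section VI concludes.

***Mathematical Notations***: Vectors and matrices are bold, $\|\cdot\|$ is the Euclidean or spectral norm, and $r_+=\max(r,0)$. The letter $C$ denotes a constant that may change from line to line. It may depend on the objective and the trajectory, but not on the interval or the window under consideration.

## II. Preliminaries

### A. Inexact Gradient Framework

For $f:\mathbb R^n\to\mathbb R$, we study the iteration

$$\mathbf w^{(k+1)}=\mathbf w^{(k)}-\alpha_k\big(\nabla f(\mathbf w^{(k)})+\mathbf v^{(k)}\big)+\mathbf e^{(k)},\qquad k\ge0,\tag{1}$$

and locally absolutely continuous solutions of the flow

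$$\dot{\mathbf w}(t)=-\nabla f(\mathbf w(t))-\mathbf v(t)+\mathbf e(t),\qquad t\ge1.\tag{2}$$

Here $\mathbf e$ represents bursts and $\mathbf v$ represents a spread-out bias. Either may be zero. For (1), define the clock $t_0=1$, $t_{k+1}=t_k+\alpha_k$, and put $\mathbf v(t)=\mathbf v^{(k)}$ on $[t_k,t_{k+1})$.

**Definition 1.** The class $\mathcal F_2$ consists of the functions with locally Lipschitz gradient such that, near every point $\bar{\mathbf x}$,

$$|f(\mathbf x)-f(\bar{\mathbf x})|^{\theta}\le c\,\|\nabla f(\mathbf x)\|\tag{3}$$

for some $\theta\in(0,1)$ and $c>0$. The class $\mathcal F_3$ consists of the members of $\mathcal F_2$ that have a locally Lipschitz Hessian.

Real analytic functions belong to $\mathcal F_3$ [4]. Semialgebraic functions with locally Lipschitz gradient belong to $\mathcal F_2$ [14]. These are the only external results we use.

Sections III and IV assume the following, with $q\in\{2,3\}$.

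**A1.** We have $f\in\mathcal F_q$, and the trajectory is bounded. Fix a closed ball $D$ whose interior contains the closure of the trajectory. Let $L_2$ be a Lipschitz constant of $\nabla f$ on $D$. If $q=3$, let $L_3$ be one of $\nabla^2f$.

**A2.** For (1), $0<\alpha_k\le\bar\alpha$, $\nu:=1-\bar\alpha L_2>0$, and $\sum_k\alpha_k=\infty$. For (2), we set $\nu=1$.

**A3.** The bursts satisfy $\sum_k t_k^{1/q}\|\mathbf e^{(k)}\|<\infty$ for (1), or $\int_1^\infty t^{1/q}\|\mathbf e\|\,dt<\infty$ for (2). The bias satisfies

$$\sum_{j\ge0}(2^jB_j)^{1/2}<\infty,\qquad B_j:=\int_{2^j}^{2^{j+1}}\|\mathbf v(t)\|^2dt.\tag{4}$$

### B. Smoothing Approximation

The upper bound on $|r|$ used in [1], which goes back to [15], [16], is

$$h(r,\mu)=\begin{cases}|r|,&|r|\ge\mu,\\[2pt] \dfrac{r^2}{2\mu}+\dfrac\mu2,&|r|<\mu.\end{cases}\tag{5}$$

It rounds off a kink and changes nothing outside the window. It can also be read as a parabola whose slope has been capped, because

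$$\mu h(r,\mu)-\frac{\mu^2}2=\frac{r^2}2-\frac{(|r|-\mu)_+^2}2.\tag{6}$$

The next section uses both readings.

## III. Smoothed Lyapunov Functions for Inexact Gradient Descent

### A. One Curve for Both Dynamics

We represent the trajectory by a curve $\mathbf x(s)$ and a nondecreasing clock $t(s)$ satisfying

$$\mathbf x'=-t'\,\mathbf u+\mathbf e .$$

For (2), take $t=s$, $\mathbf x=\mathbf w$, and $\mathbf u=\nabla f(\mathbf x)+\mathbf v$. For (1), take $\mathbf x(2k)=\mathbf w^{(k)}$ and $t(2k)=t_k$, and interpolate as follows:

- On $[2k,2k+1]$, set $t'=\alpha_k$, $\mathbf u=\mathbf u^{(k)}:=\nabla f(\mathbf w^{(k)})+\mathbf v^{(k)}$, and $\mathbf e=\mathbf 0$.
- On $[2k+1,2k+2]$, set $t'=0$ and $\mathbf e=\mathbf e^{(k)}$.

Since $\mathbf e^{(k)}\to\mathbf 0$, the curve lies in $D$ for all large $s$, and we consider only such $s$. Statements about $\mathbf u$ and $\mathbf v$ refer to points where $t'>0$.

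Write $p(s)=\|\nabla f(\mathbf x(s))\|$, and define three atomless measures:

$$d\ell=(p+\|\mathbf v\|)\,t'ds,\qquad d\kappa=\|\mathbf e\|\,ds,\qquad d\beta=\|\mathbf v\|^2t'ds .$$

By A3, $\beta$ is finite and $\int t^{1/q}d\kappa<\infty$.

On a gradient segment of (1), $\mathbf x=\mathbf w^{(k)}-\tau\mathbf u$ with $0\le\tau\le\bar\alpha$. Hence, in both settings, $\|\nabla f(\mathbf x)+\mathbf v-\mathbf u\|\le(1-\nu)\|\mathbf u\|$. It follows that

$$\|\mathbf u\|\le\frac{p+\|\mathbf v\|}{\nu},\qquad 2\langle\nabla f(\mathbf x)+\mathbf v,\mathbf u\rangle\ge\|\nabla f(\mathbf x)+\mathbf v\|^2.\tag{7}$$

In particular, the length of the curve on an interval $I$ is at most $\ell(I)/\nu+\kappa(I)$. It therefore suffices to prove that $\ell$ is finite.

### B. Smoothing the Cusp

For $\theta\in(0,1)$, put $\gamma=(1-\theta)/\theta$. Łojasiewicz's argument uses the function $\varphi(E)=\int_0^E|r|^{-\theta}dr$. This function is Hölder continuous with exponent $1-\theta$, and its slope at zero is infinite. For $\mu>0$, define

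$$\varphi_\mu(E)=\frac{\mu^\gamma}{\gamma}+\int_0^E\frac{dr}{\max(|r|^\theta,\mu)}.$$

This function is increasing and $(1/\mu)$-Lipschitz. Since $\int_0^\infty(r^{-\theta}-1/\mu)_+dr=\mu^\gamma/\gamma$, we have

$$\varphi\le\varphi_\mu\le\varphi+2\mu^\gamma/\gamma .\tag{8}$$

For $\theta=1/2$, this recovers (5), because $\varphi_\mu(r^2)=2h(r,\mu)$.

### C. Smoothing the Quadratic Model

Let $q=3$. Fix $m,R>0$ and $\mathbf x_0\in D$ with $\|\nabla f(\mathbf x_0)\|\le m$. Put $M=m+L_3R^2$. Choose orthonormal coordinates in which $\mathbf H=\nabla^2f(\mathbf x_0)$ is diagonal, with entries $\lambda_i$, and let

$$g_i(\mathbf x)=\partial_if(\mathbf x_0)+\lambda_i(x_i-x_{0,i}).$$

Up to a constant, a coordinate with $\lambda_i\neq0$ contributes $g_i^2/(2\lambda_i)$ to the Taylor model. Replacing $g_i^2/2$ by (6), with window $2M$, gives the $C^1$ function

$$V(\mathbf x)=f(\mathbf x)-\sum_{i:\lambda_i\ne0}\frac{(|g_i(\mathbf x)|-2M)_+^2}{2\lambda_i}.$$

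From now on, $A=3\sqrt n$.

## IV. Convergence Proof

The proof establishes convergence of the objective values, a sufficient descent property, a length bound, and finally convergence of the trajectory. We begin with the values.

**Lemma 1.** *The value $f(\mathbf x(s))$ converges to some $f^*$, and $F(s)=f(\mathbf x(s))-f^*$ satisfies*

$$dF\le-\tfrac18\,p\,d\ell+p\,d\kappa+C\,d\beta .\tag{9}$$

*For (1), $\alpha_k\|\mathbf u^{(k)}\|\to0$. Moreover, there are $\theta\in[4/5,1)$ and $C_0>0$ such that, for all large $s$,*

$$|F(s)|^\theta\le C_0\,p(s).\tag{10}$$

*Proof.* By (7) and Young's inequality,

$$\langle\nabla f(\mathbf x),\mathbf u\rangle\ge\frac{(p-\|\mathbf v\|)^2}2-\frac{\|\mathbf v\|(p+\|\mathbf v\|)}\nu\ge\frac{p(p+\|\mathbf v\|)}8-C\|\mathbf v\|^2 .$$

The chain rule then bounds $d f(\mathbf x(s))$ by the right side of (9). The functions $f$ and $\|\nabla f\|$ are bounded on $D$, and the measures $\kappa$ and $\beta$ are finite. Hence $f(\mathbf x(s))$ converges and $\int p\,d\ell<\infty$.

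By (7), $\int\|\mathbf u\|^2dt<\infty$. For (1), this reads $\sum_k\alpha_k\|\mathbf u^{(k)}\|^2<\infty$, so $\alpha_k\|\mathbf u^{(k)}\|\to0$.

The limit set of the curve is compact, and $f=f^*$ on it. Cover it by finitely many open neighborhoods on which (3) holds. Eventually the curve lies in their union and $|F|\le1$. Taking $\theta$ to be the maximum of their exponents and $4/5$ gives (10). ∎

We fix this $\theta$, so that $\gamma\le1/4$. In (9), an error is charged at the rate $p$, which the error itself can make large. The function $V$ caps this rate.

**Lemma 2.** *In the setting of Section III-C, let $\mathbf x\in D$ satisfy $\|\mathbf x-\mathbf x_0\|\le R$, and put $p=\|\nabla f(\mathbf x)\|$. Then $\partial_iV(\mathbf x)\,\partial_if(\mathbf x)\ge0$ for every $i$, and*

$$\langle\nabla V,\nabla f\rangle\ge p\min(p,M),\qquad\|\nabla V\|\le A\min(p,M).$$

*If $p\le m$, then $V(\mathbf x)=f(\mathbf x)$.*

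*Proof.* Write $\partial_if=g_i+r_i$. Taylor's theorem gives $|r_i|\le L_3R^2\le M$.

If $|g_i|\le2M$, which includes the case $\lambda_i=0$, then $\partial_iV=\partial_if$, and its modulus is at most $3M$. Otherwise, $\partial_iV=2M\operatorname{sgn}(g_i)+r_i$. This number has the sign of $\partial_if$, and its modulus lies in $[M,3M]$ and is at most $|\partial_if|$. In both cases,

$$\min(|\partial_if|,M)\le|\partial_iV|\le\min(|\partial_if|,3M).$$

The upper bound gives the estimate for $\|\nabla V\|$. The lower bound is at least $|\partial_if|\min(1,M/p)$ when $p>0$, which gives the estimate for the inner product. Finally, $p\le m$ implies $|g_i|\le M$ for every $i$, so $V=f$. ∎

This yields a descent inequality between any two nearby points with small gradient, whatever the gradient is in between.

**Lemma 3.** *There are $s_0$ and $R_0>0$ with the following property. Suppose that $s_0\le a\le b$, that $\|\mathbf x(s)-\mathbf x(a)\|\le R$ on $[a,b]$ with $0<R\le R_0$, and that $p(a),p(b)\le m$ with $m>0$. Then, for $M=m+L_qR^{q-1}$,*

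$$F(b)-F(a)\le-\frac18\int_a^b\min(p,M)\,d\ell+AM\,\kappa([a,b])+C\beta([a,b]).\tag{11}$$

*Proof.* If $q=2$, then $p\le M$ on $[a,b]$, and (11) follows from (9).

Let $q=3$, and construct $V$ at $\mathbf x_0=\mathbf x(a)$. On a gradient segment of (1),

$$\mathbf u=(\mathbf I-\tau\bar{\mathbf H})^{-1}\big(\nabla f(\mathbf x)+\mathbf v\big),$$

where $\bar{\mathbf H}$ is the average Hessian between $\mathbf w^{(k)}$ and $\mathbf x$. For (2), the same formula holds with $\tau=0$. Both $\mathbf I-\tau\bar{\mathbf H}$ and $\mathbf I-\tau\mathbf H$ have inverses of norm at most $1/\nu$. For (1), the difference of these inverses has norm at most

$$\bar\alpha\,\nu^{-2}L_3\big(R+\alpha_k\|\mathbf u^{(k)}\|\big),$$

and for (2) it is zero. By Lemma 1, we can choose $s_0$ and $R_0$ so that it is at most $1/(4A)$.

The matrix $(\mathbf I-\tau\mathbf H)^{-1}$ is diagonal with entries at least $1/2$, and all products $\partial_iV\partial_if$ are nonnegative. With $\hat p=\min(p,M)$, Lemma 2 therefore gives

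$$\langle\nabla V,\mathbf u\rangle\ge\frac{\hat pp}2-\frac{\hat pp}4-\frac{A\hat p\|\mathbf v\|}{\nu}\ge\frac{\hat p\,(p+\|\mathbf v\|)}8-C\|\mathbf v\|^2 .$$

The last step uses Young's inequality and $\hat p^2\le\hat pp$. Also, $\langle\nabla V,\mathbf e\rangle\le AM\|\mathbf e\|$. Integrating the derivative of $V(\mathbf x(s))$ proves (11), since $V=f$ at both endpoints. ∎

To apply Lemma 3, we select checkpoints where the gradient is smallest. Enlarge $s_0$ so that (10) holds for $s\ge s_0$, and put $\Lambda_0=\min\{1,\nu R_0/(96A)\}$. Consider an interval $[a,b]$ with $a\ge s_0$, and numbers $T,\Lambda,\mu$ such that

$$t(b)-t(a)\le T,\qquad\kappa([a,b])\le\Lambda,\qquad 0<\Lambda\le\Lambda_0,\qquad 0<\mu\le1.\tag{12}$$

Put $\rho=32A\Lambda$ and $R=3\rho/\nu\le R_0$. Divide $[a,b]$ into consecutive closed intervals $J_1,\dots,J_N$ with $\ell(J_i)=\rho$, followed by a remainder of measure less than $\rho$. Let $s_i$ minimize $p$ on $J_i$. Let $\ell_i^-$ and $\ell_i^+$ be the $\ell$-measures of the parts of $J_i$ before and after $s_i$. Define

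$$m_i=\max\{p(s_i),\mu\},\qquad E_i=F(s_i)+m_i\big(\ell_i^-/8-A\Lambda\big).$$

**Theorem 1 (Sufficient Descent Property).** *Under (12), there are $\xi_i\ge0$ such that, for $1\le i<N$,*

$$E_{i+1}\le E_i-\frac{m_i\rho}{16}+\xi_i,\qquad\sum_i\xi_i\le C\big(\Lambda^q+\beta([a,b])+\mu^2T\big).$$

*Proof.* On $I_i=[s_i,s_{i+1}]$, the curve has length at most $2\rho/\nu+\Lambda\le R$. Apply Lemma 3 on $I_i$ with $m=m_i+m_{i+1}$.

Let $S=\{s\in[a,b]:p(s)<\mu\}$. On $J_i\setminus S$ we have $\min(p,M)\ge m_i$. If $S$ meets $J_i$, then $m_i=\mu$. Thus $\min(p,M)\ge m_i-\mu\mathbb 1_S$ on $J_i$, and the corresponding bound holds on $J_{i+1}$. Therefore

$$F(s_{i+1})-F(s_i)\le-\frac{m_i\ell_i^++m_{i+1}\ell_{i+1}^-}8+A\Lambda(m_i+m_{i+1})+\xi_i,$$

where

$$\xi_i=AL_qR^{q-1}\kappa(I_i)+C\beta(I_i)+\mu\,\ell(S\cap I_i).$$

The terms containing $m_{i+1}$ cancel in $E_{i+1}-E_i$. This leaves

$$E_{i+1}-E_i\le-m_i(\rho/8-2A\Lambda)+\xi_i=-m_i\rho/16+\xi_i .$$

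The intervals $I_i$ have disjoint interiors, and $R\le C\Lambda$. Furthermore,

$$\mu\,\ell(S)\le\mu^2T+\mu\int_a^b\|\mathbf v\|\,t'ds\le2\mu^2T+\beta([a,b]).$$

These facts give the bound on $\sum_i\xi_i$. ∎

The smoothed cusp now converts this descent into a bound on length.

**Theorem 2 (Length Bound Property).** *There are constants $C_*$ and $C$ such that, whenever (12) holds and $\Lambda\le\mu^\gamma$,*

$$\begin{aligned}\ell([a,b])\le{}&C_*\big[\varphi(F(a))-\varphi(F(b))\big]\\&+C\Big[\Lambda^{1-\theta}+\mu^\gamma+\mu T+\frac{\Lambda^q+\beta([a,b])}{\mu}\Big].\end{aligned}\tag{13}$$

*Proof.* Put $C_1=C_0+32A$ and $C_*=16C_1$. If $N\le1$, then $\ell([a,b])\le2\rho$ and $|F(a)-F(b)|\le C\Lambda$. In this case, (13) follows from the Hölder continuity of $\varphi$.

Let $N\ge2$. Every $r\in[E_i-m_i\rho/16,\,E_i]$ satisfies $|r|\le|F(s_i)|+m_i\rho$. By (10), $\Lambda\le\mu^\gamma$, and $\mu\le m_i$,

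$$|r|^\theta\le C_0m_i+32A\,m_i^\theta\mu^{1-\theta}\le C_1m_i .$$

Hence $\varphi_\mu'\ge1/(C_1m_i)$ on this interval. Since $\varphi_\mu$ is increasing and $(1/\mu)$-Lipschitz, Theorem 1 gives

$$\varphi_\mu(E_{i+1})\le\varphi_\mu\Big(E_i-\frac{m_i\rho}{16}\Big)+\frac{\xi_i}\mu\le\varphi_\mu(E_i)-\frac{\rho}{C_*}+\frac{\xi_i}{\mu}.$$

Summing over $i$ and using (8), we obtain

$$(N-1)\rho\le C_*\Big[\varphi(E_1)-\varphi(E_N)+\frac{2\mu^\gamma}\gamma+\frac1\mu\sum_i\xi_i\Big].$$

The curve has length at most $R$ on each of $[a,s_1]$ and $[s_N,b]$, and the $m_i$ are uniformly bounded. Thus $|E_1-F(a)|+|E_N-F(b)|\le C\Lambda$. Replacing $E_1$ and $E_N$ by $F(a)$ and $F(b)$ therefore costs at most $C\Lambda^{1-\theta}$. Since $\ell([a,b])\le(N+1)\rho$, (13) follows. ∎

It remains to shrink the window so that the terms containing $\mu$ and $1/\mu$ are all summable.

**Theorem 3 (Global Convergence).** *Under A1–A3, the trajectory of (1) or (2) has finite length and converges to a point $\mathbf w^*$ with $\nabla f(\mathbf w^*)=\mathbf 0$.*

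*Proof.* Let $a_j$ be the first parameter with $t(a_j)=2^j$. For $j\ge1$, put

$$\zeta_j=2^{j/q}\kappa([a_j,a_{j+1}])+(2^jB_j)^{1/2}+j^{-2}.$$

By A3, $\sum_j\zeta_j<\infty$. On $[a_j,a_{j+1}]$, choose

$$T=2^j,\qquad\Lambda=2^{-j/q}\zeta_j,\qquad\mu=2^{-j}\zeta_j .$$

For all large $j$, we have $\zeta_j\le1$, (12) holds, and

$$\Lambda\le2^{-j/3}\le2^{-j/4}j^{-1/2}\le\mu^{1/4}\le\mu^\gamma .$$

Moreover,

$$\mu T=\zeta_j,\qquad\Lambda^q/\mu=\zeta_j^{q-1}\le\zeta_j,\qquad B_j/\mu\le\zeta_j .$$

The terms $\Lambda^{1-\theta}$ and $\mu^\gamma$ are bounded by geometrically decaying sequences. Hence the second bracket in (13) is summable over $j$. The first bracket telescopes, and $F$ is bounded, so $\ell$ is finite.

The curve therefore has finite length and a limit $\mathbf w^*$. Finally, $\int p\,dt<\infty$ and $t\to\infty$ force $\nabla f(\mathbf w^*)=\mathbf 0$. ∎

**Remark 1.** Condition (4) holds if $\int_t^\infty\|\mathbf v\|^2=O(t^{-1-\delta})$, which is the hypothesis of [7], [8]. By Cauchy condensation, it also holds if $\|\mathbf v\|$ is bounded by any nonincreasing integrable function. Theorem 3 allows either kind of bias together with the bursts. Unlike [7], [8], our argument is restricted to finite dimension, which enters through $A$.

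## V. Sharpness Results

We now construct exact trajectories showing that the exponent $1/q$ cannot be lowered.

### A. Setup

Fix $q\in\{2,3\}$ and $0\le d<1/q$. Choose an integer $K$ with $K(1-qd)>2$, and put $P=qK$. On $\mathbb R^4$, with coordinates $(x,y_1,y_2,z)$, define

$$f=3\,Q(x,y_1)+z\,Q(x,y_2),\qquad Q(x,y)=\frac{q\,x^{K(q-1)}y-y|y|^{q-1}}{q-1}.\tag{14}$$

For $q=3$, $f$ is a polynomial, and $Q$ is the standard fold singularity. For $q=2$, $f$ is semialgebraic with locally Lipschitz gradient.

Consider the four sheets $y_i=\sigma_ix^K$, where $x>0$ and $\sigma_1,\sigma_2\in\{-1,1\}$. On them, direct differentiation gives

$$\nabla f=\big(P(3\sigma_1+\sigma_2z)\,x^{P-1},\ 0,\ 0,\ \sigma_2x^P\big).\tag{15}$$

If $|z|\le2$, descent moves $x$ in the direction $-\sigma_1$ at a speed between $Px^{P-1}$ and $5Px^{P-1}$. It moves $z$ in the direction $-\sigma_2$ at speed $x^P$. Changing sheets requires an error of size only $O(x^K)$. We use $\sigma_1$ to hold $x$ near a chosen scale, and $\sigma_2$ to drive $z$ back and forth.

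### B. Results

**Theorem 4 (Non-Convergence Below the Threshold).** *Let $f$ be given by (14), and let $\mathbf v=\mathbf 0$. For every constant step $\alpha>0$, iteration (1) has a bounded, non-convergent trajectory with $\sum_kt_k^d\|\mathbf e^{(k)}\|<\infty$. Flow (2) has a bounded, non-convergent trajectory with $\int_1^\infty t^d\|\mathbf e\|\,dt<\infty$.*

*Proof.* *Construction.* Update $(x,z)$ by the exact gradient step, choose new signs, and set $y_i=\sigma_ix^K$. By (15), this is iteration (1) with $\mathbf e^{(k)}=(0,\Delta y_1,\Delta y_2,0)$, where $\Delta$ denotes the increment in step $k$.

The run consists of stages $j\ge j_0$, with $j_0$ large. In stage $j$, put $r=2^{-j}$ and $\sigma_2=(-1)^j$. Start from $x=2^{-j_0}$, $z=(-1)^{j_0}$, and $\sigma_1=-1$. After each update of $(x,z)$, apply two rules in order:

1. If $\sigma_2z\le-1$, begin the next stage.
2. Set $\sigma_1=-1$ if $x\le r$ and $\sigma_1=1$ if $x\ge2r$. Otherwise, keep $\sigma_1$.

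*Boundedness.* We claim that every stage satisfies

$$r/2\le x\le6r,\qquad|z|\le2.\tag{16}$$

For large $j_0$, a step from such a state changes $x$ by at most $r/2$ and $z$ by at most $1$. The coordinate $x$ decreases only when $x>r$ and increases only when $x<2r$. Hence its bounds persist within a stage, and so does $x\le3r$ once it holds.

The quantity $\sigma_2z$ decreases from a value in $[1,2]$ to one in $[-2,-1]$. Thus the stage ends, and its clock duration lies between $2(6r)^{-P}$ and $4(r/2)^{-P}$.

While $x>3r$, it decreases at speed at least $r^{P-1}$. If $x>3r$ still held at the end of the stage, the duration would be at most $3r^{2-P}$. This is impossible for small $r$. The stage therefore ends with $r/2\le x\le3r$, which gives (16) at the start of the next stage.

The trajectory is thus bounded. It does not converge, because $z\ge1$ and $z\le-1$ both occur infinitely often.

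*Size of the errors.* The total variation of $x$ in a stage is at most $Cr^{P-1}r^{-P}=C/r$. Between consecutive changes of $\sigma_1$ within the stage, $x$ travels at least $r$. Hence at most $Cr^{-2}$ steps of the stage involve a sign change, and each has error at most $Cr^K$. Every other step has error at most $Cr^{K-1}|\Delta x|$. The errors of the stage therefore sum to at most $Cr^{K-2}$.

The stage ends by clock time $Cr^{-P}$. Since $K-2-Pd>0$,

$$\sum_kt_k^d\|\mathbf e^{(k)}\|\le C\sum_{j\ge j_0}2^{-j(K-2-Pd)}<\infty .$$

*The flow.* Let $(x,z)$ follow the negative of (15) in continuous time, with the same rules. Between switches, $\mathbf e=(0,\dot y_1,\dot y_2,0)$, and the preceding estimates apply.

At each switch, insert one unit of time in which $(x,z)$ is frozen and $(y_1,y_2)$ moves linearly to the new sheet. During this pause, $|y_i|\le(6r)^K$, so (14) gives $\|\nabla f\|\le Cr^K$. Thus $\mathbf e=\dot{\mathbf w}+\nabla f(\mathbf w)$ has norm at most $Cr^K$. The pauses add at most $Cr^{K-2}$ to the error of the stage and at most $Cr^{-2}$ to its duration. The weighted integral is therefore finite. ∎

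Theorems 3 and 4 together answer the question of Section I.

**Corollary 1 (Exact Thresholds).** *Consider (1) with $\mathbf v=\mathbf 0$ and a constant step satisfying A2, and let $d\ge0$. The condition $\sum_kk^d\|\mathbf e^{(k)}\|<\infty$ forces every bounded trajectory to converge*

- *for all real analytic objectives, or for all polynomials, if and only if $d\ge1/3$;*
- *for all semialgebraic objectives with locally Lipschitz gradient if and only if $d\ge1/2$.*

*The same holds for (2) under the condition $\int_1^\infty t^d\|\mathbf e\|\,dt<\infty$.*

**Remark 2.** For $d=0$, one may take $q=K=3$. Summable errors then prevent convergence for the degree-eight polynomial

$$f=\tfrac32\,(3x^6y_1-y_1^3)+\tfrac12\,z\,(3x^6y_2-y_2^3).$$

## VI. Conclusion

Summable errors do not preserve Łojasiewicz's convergence theorem, even for polynomials. The smallest power weight that restores it is $k^{1/3}$ for analytic objectives and $k^{1/2}$ for semialgebraic objectives with locally Lipschitz gradient, and both endpoints are included. The exponents come from the balance between $\mu T$ and $\Lambda^q/\mu$ in (13), which is the shrinking-window trade-off of [1] applied to a Lyapunov function.

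The accumulation points in our examples are critical points that are not local minimizers. We do not decide whether summable errors suffice when every accumulation point is a local minimizer.

## References

[1] R. Mirzaeifard, D. Ghaderyan, and S. Werner, "Federated smoothing proximal gradient for quantile regression with non-convex penalties," arXiv:2408.05640, 2024.

[2] R. T. Rockafellar, "Monotone operators and the proximal point algorithm," *SIAM J. Control Optim.*, vol. 14, pp. 877–898, 1976.

[3] P. L. Combettes and V. R. Wajs, "Signal recovery by proximal forward-backward splitting," *Multiscale Model. Simul.*, vol. 4, pp. 1168–1200, 2005.

[4] S. Łojasiewicz, "Une propriété topologique des sous-ensembles analytiques réels," in *Les Équations aux Dérivées Partielles*. Paris: CNRS, 1963, pp. 87–89.

[5] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM J. Optim.*, vol. 16, pp. 531–547, 2005.

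[6] H. Attouch, J. Bolte, and B. F. Svaiter, "Convergence of descent methods for semi-algebraic and tame problems," *Math. Program.*, vol. 137, pp. 91–129, 2013.

[7] S.-Z. Huang and P. Takáč, "Convergence in gradient-like systems which are asymptotically autonomous and analytic," *Nonlinear Anal.*, vol. 46, pp. 675–698, 2001.

[8] R. Chill and M. A. Jendoubi, "Convergence to steady states in asymptotically autonomous semilinear evolution equations," *Nonlinear Anal.*, vol. 53, pp. 1017–1039, 2003.

[9] T. Sun, H. Jiang, L. Cheng, and W. Zhu, "A convergence framework for inexact nonconvex and nonsmooth algorithms and its applications to several iterations," arXiv:1709.04072, 2017.

[10] J. Qiu, B. Ma, X. Li, and A. Milzarek, "A KL-based analysis framework with applications to non-descent optimization methods," arXiv:2406.02273, 2024.

[11] P. Frankel, G. Garrigos, and J. Peypouquet, "Splitting methods with variable metric for Kurdyka–Łojasiewicz functions and general convergence rates," *J. Optim. Theory Appl.*, vol. 165, pp. 874–900, 2015.

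[12] V. B. Tadić, "Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema," *Stochastic Process. Appl.*, vol. 125, pp. 1715–1755, 2015.

[13] M. Tao, "Whole-sequence convergence of variable-smoothing full-splitting methods via a lifted Kurdyka–Łojasiewicz framework," arXiv:2609.28306, 2026.

[14] J. Bolte, A. Daniilidis, and A. Lewis, "The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems," *SIAM J. Optim.*, vol. 17, pp. 1205–1223, 2007.

[15] P. J. Huber, "Robust estimation of a location parameter," *Ann. Math. Statist.*, vol. 35, pp. 73–101, 1964.

[16] X. Chen, "Smoothing methods for nonsmooth, nonconvex minimization," *Math. Program.*, vol. 134, pp. 71–99, 2012.
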